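# Alpha-Death in Generalized Alpha Investing: Exact Probability, Optimal Rewards, and Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential testing procedure may exhaust its wealth and never reject again, even though false null hypotheses keep arriving. We ask how small the probability of this event, known as alpha-death, can be made subject to mFDR control. For tests with bounded likelihood ratios, such as t-tests, we find the exact infimum in two classes: procedures that see only past rejections, under a condition on the power curve, and deterministic procedures that see all past p-values. In both classes it equals $e^{-\theta\alpha\eta}$ for an explicit exponent $\theta$, and it is also the fraction of long-run discoveries that must be lost. The expected reward optimal (ERO) reward of Aharoni and Rosset is the best one up to an explicit signal strength. Beyond that strength a smaller reward is better.

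We then show that a procedure which uses both p-values and coin flips can avoid alpha-death altogether while keeping finite-sample mFDR control. After an arbitrary history of $T$ tests it recovers within order $\log T$ further tests, and we find the optimal constant. For z-tests, every deterministic procedure needs $T^{1-o(1)}$.

## 1 Introduction

A testing procedure attached to a public database is meant to run indefinitely. Alpha Investing [6] pays for later tests out of rewards earned on earlier rejections, while controlling the marginal false discovery rate (mFDR). Aharoni and Rosset [1] showed that the level of a test can be traded against its reward, and that an upper bound on power permits larger rewards. They singled out one point of this trade-off, ERO Alpha Investing, which maximizes the expected reward of the current test.

An unlucky start can leave such a procedure too poor ever to reject again. Ramdas et al. [14] called this *alpha-death*, and addressed it by abstaining from tests under an error measure that forgets the past. Javanmard and Montanari [10] bounded the long-run power of their LORD rule from below, but their bound vanishes when the p-value density is bounded. Cook et al. [5] gave conditions for the wealth to be a sub- or supermartingale, and noted the risk of gambler's ruin.

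The closest work is that of Hao et al. [8]. For bounded densities, they showed that deterministic rules with summable levels miss a linear number of discoveries after a long run of nulls. They proposed adding random perturbations to the levels. This retains asymptotic FDR control on stationary streams, but makes order $\sqrt m$ false rejections among $m$ true nulls, so it does not control mFDR.

These works do not determine how likely alpha-death must be, or which reward makes it least likely. In this paper we answer both questions. Our lower bounds make no assumption that the procedure keeps a wealth account, yet they are matched exactly by investing rules. Below a critical signal strength, which corresponds to Chi's threshold for offline testing [4], death is certain. Above it, offline procedures make discoveries at a positive rate with probability tending to one, whereas the sequential procedures in our two classes still die with positive probability.

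We also show how to leave these classes without losing mFDR control. A procedure that is short of wealth can reject with a small probability, and collect the expected reward whether or not it actually rejects. This eliminates alpha-death and gives the optimal recovery time.

Section 2 fixes notation and recalls the investing steps we use. Section 3 determines the probability of alpha-death, and Section 4 treats recovery. Technical lemmas are proved in the Appendix.

## 2 Generalized Alpha Investing and Alpha-Death

### 2.1 Notation and Assumptions

A *stream* is a sequence of null hypotheses $H_j$ with p-values $p_j\in(0,1]$, adapted to a filtration $\mathcal F_j$. Hypotheses may be chosen in light of earlier results, so the truth of $H_j$ is only required to be $\mathcal F_{j-1}$-measurable. Let $\rho(a)$ be the *best power* [1] of a test at level $a$, that is, a known upper bound on its power. If there is no such bound, we take $\rho\equiv1$.

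**Assumption 2.1.** For every $a$, $P(p_j\le a\mid\mathcal F_{j-1})$ is at most $a$ if $H_j$ is true, and at most $\rho(a)$ if it is false.

A *procedure* chooses a level $\alpha_j\in[0,1]$ from the earlier p-values and, possibly, coins $\xi_1,\dots,\xi_j$. The coin $\xi_j$ is uniform on $(0,1)$, is $\mathcal F_j$-measurable, and is independent of $(\mathcal F_{j-1},p_j)$. Put $R_j=1\{p_j\le\alpha_j\}$ and $V_j=R_j1\{H_j\text{ true}\}$, with partial sums $R(m)$ and $V(m)$.

Fix $\alpha\in(0,1)$ and $\eta>0$, and write $w=\alpha\eta$. The requirement $mFDR_\eta=EV(m)/(ER(m)+\eta)\le\alpha$ reads

$$EV(m)-\alpha ER(m)\le w\qquad\text{for all }m.\tag{1}$$

A procedure is *valid* if (1) holds for every stream satisfying Assumption 2.1.

### 2.2 Investing Steps

We use the following form of the argument of [6, 1].

**Lemma 2.2.** Let $W(0)=w$ and $W(j)=W(j-1)+\Delta_j\ge0$, with bounded increments. If $E(\Delta_j+V_j-\alpha R_j\mid\mathcal F_{j-1})\le0$ for all $j$, then (1) holds.

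*Proof.* Summing gives $EV(m)-\alpha ER(m)\le w-EW(m)\le w$. ∎

A step of Generalized Alpha Investing [1] at level $a$ has cost $\varphi\ge0$ and reward $\psi\ge0$, where

$$\Delta=\psi R-\varphi,\qquad \varphi\ge a(1-\alpha+\psi),\qquad\varphi\ge\rho(a)(\psi-\alpha).\tag{2}$$

The ERO step makes both inequalities tight, so its reward is $\psi=\alpha+a/(\rho(a)-a)$.

When p-values are available, the cost can be charged to large p-values only, as in SAFFRON [15]. For $a<\lambda<1$ and $0\le\psi\le\alpha$, take

$$\Delta=\psi R-a(1-\alpha+\psi)\,\frac{1\{p>\lambda\}}{1-\lambda}.\tag{3}$$

Both steps satisfy the conditional inequality of Lemma 2.2, and (3) does so even when $\rho\equiv1$.

### 2.3 Alpha-Death

We evaluate procedures on a *reference stream* $P$. Its tests are independent, each null is false with probability $\pi\in(0,1)$, and true nulls have uniform p-values. We assume that the resulting marginal p-value density $g$ is nonincreasing, left-continuous and not constant. Its distribution function $G$ is then concave, and $g\ge1-\pi$. A procedure may be tuned to $g$, but it must remain valid on all streams.

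**Definition 2.3.** *Alpha-death* is the event $\mathcal D=\{\sum_jR_j<\infty\}$.

## 3 The Probability of Alpha-Death

### 3.1 The Trade-off between Level and Reward

Suppose that a test at a small level $a$ rejects with probability about $\kappa a$, where $\kappa>1$. Consider steps (2) with reward $\psi$ and cost $a(1-\alpha+\psi)$. Measured against the total level spent, the wealth falls at rate $1-\alpha+\psi$ and jumps by $\psi$ at rate $\kappa$.

In ruin theory [2], such a process reaches zero with probability $e^{-\theta_\psi w}$. The Lundberg exponent $\theta_\psi$ is the positive root of

$$\kappa(1-e^{-\theta\psi})=\theta(1-\alpha+\psi).\tag{4}$$

This root exists when $\psi(\kappa-1)>1-\alpha$. Otherwise we set $\theta_\psi=0$. A larger reward improves the drift but also increases the fluctuations.

Our lower bounds produce an exponent of a different form. Let $\bar\psi$ denote the largest permitted reward, and put

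$$d(x,y)=x\log\frac xy-x+y,\qquad c(x)=1-\alpha-\bar\psi(x-1),\qquad\kappa_0=1+\frac{1-\alpha}{\bar\psi},$$

$$\theta(\kappa,\bar\psi)=\inf_{1\le x<\min(\kappa,\kappa_0)}\frac{d(x,\kappa)}{c(x)}.\tag{5}$$

The next proposition, proved in the Appendix, shows that the two exponents agree.

**Proposition 3.1.** If $\kappa\le\kappa_0$, then $\theta(\kappa,\bar\psi)=0$. Otherwise $\theta(\kappa,\bar\psi)=\max_{0<\psi\le\bar\psi}\theta_\psi>0$, and the unique maximizer is

$$\psi^*=\min\left\{\bar\psi,\ \frac{(1-\alpha)\log\kappa}{\kappa-1-\log\kappa}\right\}.$$

In particular, $\psi^*=\bar\psi$ if and only if $(\kappa-1)/\log\kappa\le\kappa_0$.

### 3.2 A Lower Bound

We compare the reference stream with a stream $Q$ on which every test uses up part of the allowance in (1). The procedure must die under $Q$. The same allowance limits how much evidence it can collect to tell $Q$ from $P$. This is the change-of-measure argument of sequential analysis [17], with (1) in place of a bound on the expected sample size.

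Let $Y_j$ be what the procedure observes from test $j$, either $R_j$ or $p_j$. Let $\mathcal G_j=\sigma(Y_1,\dots,Y_{j-1},\xi_1,\dots,\xi_j)$ and

$$D_j=E_Q(V_j-\alpha R_j\mid\mathcal G_j).$$

Write $\mathrm{KL}_j$ for the Kullback–Leibler divergence of the conditional law of $Y_j$ given $\mathcal G_j$ under $Q$ from that under $P$.

**Lemma 3.2.** Suppose (1) holds under $Q$. Suppose also that, for positive constants $t$ and $C$ and all $j$,

$$\mathrm{KL}_j\le tD_j,\qquad Q(R_j=1\mid\mathcal G_j)\le CD_j.$$

Then $P(\mathcal D)\ge e^{-tw}$.

*Proof.* The $D_j$ are nonnegative, and (1) gives $\sum_jE_QD_j\le w$. Hence $E_Q\sum_jR_j\le Cw$, so $Q(\mathcal D)=1$.

By the chain rule, the divergence of $Q$ from $P$ on each $\mathcal G_m$ is at most $tw$. The divergence on $\sigma(\bigcup_m\mathcal G_m)$ is the supremum of these, so it obeys the same bound. Passing to the indicator of $\mathcal D$ cannot increase it, which gives $\log(1/P(\mathcal D))\le tw$. ∎

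### 3.3 Procedures That See Only Rejections

We first take the Neyman–Pearson setting of [1], in which the false nulls of the reference stream attain the best power. Thus $\rho$ is a concave distribution function and $G(a)=(1-\pi)a+\pi\rho(a)$. Assume $K=\rho'(0)<\infty$, and set

$$\kappa=1+\pi(K-1),\qquad\bar\psi=\alpha+\frac1{K-1}.\tag{6}$$

Here $\bar\psi$ is the limit of the ERO reward as $a\to0$.

**Assumption 3.3.** For all $a$, $\rho(a)-a\le(K-1)\,a\,(1-G(a))$.

Equivalently, the odds ratio of $G(a)$ to $a$ never exceeds its limit $\kappa$ at $a=0$. Lemma 6.2 verifies this for one-sided t-tests with at least two degrees of freedom, whenever $K\ge4$ and $\pi\le\frac12-\frac1{K-1}$.

**Theorem 3.4.** Under Assumption 3.3, consider all valid procedures whose levels depend only on past rejections and on coins. With $\kappa$ and $\bar\psi$ as in (6),

$$\inf P(\mathcal D)=e^{-\theta(\kappa,\bar\psi)\,\alpha\eta}.$$

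Generalized Alpha Investing procedures approach the infimum. The lower bound holds even if (1) is required only for independent p-values with a fixed set of true nulls.

*Proof.* For the lower bound, fix $x$ in the range of (5). Let $Q$ be the reference stream with $\pi$ replaced by $\pi'=(x-1)/(K-1)<\pi$. It is a mixture of independent streams with fixed sets of true nulls, so (1) holds under $Q$.

At level $\alpha_j=a$, the bound $\rho(a)\le Ka$ gives $Q(R_j=1\mid\mathcal G_j)\le xa$ and

$$D_j\ge(1-\pi')a-\alpha xa=a\,c(x).$$

For $0\le s\le\pi$, write $G_s=a+s(\rho(a)-a)$ and $\kappa_s=1+s(K-1)$. If $0<a<1$, then

$$\frac{\rho(a)-a}{G_s}\le\frac{K-1}{\kappa_s},\qquad\frac{\rho(a)-a}{1-G_s}\le(K-1)a.$$

The first inequality follows from $\rho(a)\le Ka$, and the second from Assumption 3.3. Differentiating the Bernoulli divergence in its second argument gives

$$\mathrm{KL}_j=\int_{\pi'}^{\pi}(s-\pi')\frac{(\rho(a)-a)^2}{G_s(1-G_s)}\,ds\le a\int_{\pi'}^{\pi}(s-\pi')\frac{(K-1)^2}{\kappa_s}\,ds=a\,d(x,\kappa).$$

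For $a\in\{0,1\}$ the divergence is zero. Apply Lemma 3.2 with $t=d(x,\kappa)/c(x)$, and optimize over $x$.

For the upper bound we may assume $\kappa>\kappa_0$. Take $\psi=\psi^*$ and $\varphi=a(1-\alpha+\psi)$. This satisfies (2), because $\psi\le\bar\psi$ is equivalent to $K(\psi-\alpha)\le1-\alpha+\psi$. As $a\to0$,

$$Ee^{-t\Delta}=1+a\left[t(1-\alpha+\psi)-\kappa(1-e^{-t\psi})\right]+o(a).\tag{7}$$

The bracket is negative for $0<t<\theta_\psi$.

The ERO step at level $a'$ has mean increment $\alpha G(a')-(1-\pi)a'$. This is positive for small $a'$, since $\kappa>\kappa_0$ is equivalent to $\alpha\kappa>1-\pi$. Lemma 6.1 combines the two steps into a procedure with $P(\mathcal D)\le e^{-tw}+\varepsilon$. Let $t\uparrow\theta_\psi$ and $\varepsilon\downarrow0$, and use Proposition 3.1. ∎

The theorem distinguishes three regimes.

* If $\kappa\le\kappa_0$, every procedure in the class dies with probability one.
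* If $(\kappa-1)/\log\kappa\le\kappa_0<\kappa$, then $\psi^*=\bar\psi$. Exact ERO steps also satisfy (7) with $\psi=\bar\psi$, so ERO Alpha Investing approaches the optimum over the whole class.
* If $(\kappa-1)/\log\kappa>\kappa_0$, the ERO reward has a strictly smaller exponent than $\psi^*$.

In the third regime $\theta=(\kappa-1-\log\kappa)/(1-\alpha)$. The process $\theta W$ then jumps by $\log\kappa$ and falls at rate $\kappa-1$, so it is a Poisson log-likelihood ratio. The optimal rule begins as a one-sided sequential probability ratio test of the complete null hypothesis. For the usual choice $\eta=1-\alpha$, the least probability of death is $(\kappa e^{1-\kappa})^\alpha$.

### 3.4 Procedures That See the p-Values

Most later procedures use the p-values and make no assumption about power. For them we need no analogue of Assumption 3.3.

**Theorem 3.5.** Let $\rho\equiv1$ and $\kappa=g(0+)/g(1)<\infty$. Over all valid deterministic procedures,

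$$\inf P(\mathcal D)=e^{-\theta(\kappa,\alpha)\,\alpha\eta}.$$

Procedures built from the steps (3) approach the infimum.

*Proof.* Here $c(x)=1-\alpha x$ and $\kappa_0=1/\alpha$. Fix $x$ in the range of (5), and put $\nu=g(1)$ and $s=(x-1)/(\kappa-1)$.

Since the procedure is deterministic, the earlier p-values determine $\alpha_j=a$. We thin out the false nulls in the rejection region by setting

$$q(p)=\begin{cases}\nu+s\,(g(p)-\nu),&p\le a,\\ g(p),&p>a,\end{cases}\qquad Z=\int_0^1q\in[\nu,1].\tag{8}$$

Under $Q$, with probability $\nu/Z$ let $H_j$ be true and $p_j$ uniform. Otherwise let $H_j$ be false and $p_j$ have density proportional to $q-\nu$. This stream satisfies Assumption 2.1, and $p_j$ has density $q/Z$ given $\mathcal G_j$. Since $q\le\nu x$ on $(0,a]$,

$$Z\,Q(R_j=1\mid\mathcal G_j)\le\nu ax,\qquad ZD_j\ge\nu a\,c(x).$$

The function $r\mapsto d(1+sr,1+r)$ is convex, nonnegative and zero at $r=0$. It is therefore nondecreasing for $r\ge0$. Taking $r=g/\nu-1\le\kappa-1$ shows that $d(q,g)\le\nu\,d(x,\kappa)$ on $(0,a]$. Using $-Z\log Z\le1-Z$, we get

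$$Z\,\mathrm{KL}_j=\int_0^aq\log\frac qg-Z\log Z\le\int_0^ad(q,g)\le\nu a\,d(x,\kappa).$$

Lemma 3.2 now gives the lower bound.

For the upper bound, assume $\kappa>1/\alpha$. Put $g_\lambda=(1-G(\lambda))/(1-\lambda)$, which tends to $\nu$ as $\lambda\to1$. As $a\to0$, step (3) with $\psi=\psi^*$ has

$$Ee^{-t\Delta}=1+a\left[t(1-\alpha+\psi)g_\lambda-\nu\kappa(1-e^{-t\psi})\right]+o(a).$$

Given $0<t<\theta_\psi$, the bracket is negative when $\lambda$ is close to one. Step (3) with reward $\alpha$ and level $a'$ has mean $\alpha G(a')-g_\lambda a'$, which is positive for small $a'$ and $\lambda$ close to one. Conclude with Lemma 6.1 as before. ∎

The streams in this lower bound have exactly uniform null p-values. The bound therefore covers LORD [10, 14], SAFFRON [15] and ADDIS [16] under any deterministic tuning, since their budget constraints imply (1) on such streams with $\eta=1$.

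### 3.5 Long-Run Power and Numerical Results

Let $\nu=1-\pi$ in the setting of Theorem 3.4, and $\nu=g(1)$ in that of Theorem 3.5. Define

$$a^*=\max\{a\in[0,1]:\ \nu a\le\alpha G(a)\}.$$

An oracle that treats $\nu$ as the proportion of true nulls would test at level $a^*$ and reject a fraction $G(a^*)$ of the hypotheses.

**Corollary 3.6.** In either theorem, with the supremum over its class of procedures and with its exponent $\theta$,

$$\sup\ \limsup_{m\to\infty}\frac{ER(m)}m=\left(1-e^{-\theta\alpha\eta}\right)G(a^*).$$

*Proof.* On $\mathcal D$, the conditional Borel–Cantelli lemma gives $\sum_jG(\alpha_j)<\infty$ almost surely, so $\alpha_j\to0$. Let $\sigma=P(\mathcal D^c)$. If $\sigma=0$, then $ER(m)/m\to0$.

Otherwise, put $\bar a_m=m^{-1}\sum_{j\le m}E(\alpha_j\mid\mathcal D^c)$. Jensen's inequality gives $ER(m)/m\le\sigma G(\bar a_m)+o(1)$. The p-values of the reference stream can be generated by a permitted stream whose proportion of true nulls is $\nu$. Applying (1) to that stream yields

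$$\sigma\left(\nu\bar a_m-\alpha G(\bar a_m)\right)\le o(1).$$

Thus $\limsup\bar a_m\le a^*$, and the theorem bounds $\sigma$.

Conversely, suppose $\theta>0$. Concavity gives $\alpha G(a')>\nu a'$ for every $a'\in(0,a^*)$, so the constructions above may use any such $a'$. ∎

Table 1 evaluates the formulas for a one-sided t-test with 9 degrees of freedom and an effect of half a standard deviation, for which $K\approx72.9$. By Corollary 3.6, each entry is also the least fraction of the oracle's discoveries that is lost.

**Table 1.** Least probability of alpha-death, for $\alpha=0.05$ and $\eta=0.95$.

| Proportion of false nulls | 0.20 | 0.25 | 0.30 | 0.40 |
|---|---|---|---|---|
| Rejections only, best power known | 1 | 0.76 | 0.56 | 0.35 |
| Deterministic, p-values seen, $\rho\equiv1$ | 1 | 0.63 | 0.37 | 0.12 |

## 4 Recovery from Alpha-Death

Theorem 3.4 allows coins but no p-values, and Theorem 3.5 allows p-values but no coins. We now allow both. Throughout this section $\rho\equiv1$ and $\nu=g(1)$. We assume $g(0+)>\nu/\alpha$ and $\int g\log g<\infty$. The density may be unbounded, as it is for z-tests.

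### 4.1 Definition

A *bet* is a nonincreasing, left-continuous function $B$ on $(0,1]$, bounded and bounded away from zero, such that

$$0<\int_0^1(B-1)_+\le\alpha\int_0^1(1-B)_+.\tag{9}$$

In the language of [3], its gain–loss ratio under the null is at most $\alpha$. Its *maximal stake* is $s_B=\alpha/(\sup B-1)$, and its *growth rate* is $J(B)=\int g\log B$.

A *betting step* with stake $S\le s_B$ is defined by

$$\Delta=S\,(B(p)-1),\qquad R=1\left\{\xi\le\frac S\alpha(B(p)-1)_+\right\}.\tag{10}$$

Because $B$ is nonincreasing, this is a test at a random level. The increment $\Delta$ does not depend on the coin, so the wealth can grow even when nothing is rejected.

**Definition 4.1.** *Fractional Alpha Investing* is specified by a bet $B$ and numbers $0<a<\lambda<1$. It keeps a working capital, initially zero. Before test $j$ it adds a deposit $\delta_j\propto1/(j\log^2(j+1))$, where $\sum_j\delta_j=w$. Call the resulting capital $U_j$, and put $u=s_B+a/(1-\lambda)$.

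* If $U_j<u$, it takes step (10) with stake $\min(U_j,s_B)$.
* If $U_j\ge u$, it takes step (3) with level $a$ and reward $\alpha$.

In both cases the increment is added to the capital.

**Theorem 4.2.** Fractional Alpha Investing is valid. Suppose also that $J(B)>0$, that $a<a^*$, and that $\lambda$ is close enough to one that $\alpha G(a)>g_\lambda a$. Then, almost surely under $P$, all but finitely many tests are ordinary tests at level $a$. In particular, $P(\mathcal D)=0$ and $R(m)/m\to G(a)$ almost surely.

*Proof.* Let $W$ be the capital plus the deposits not yet made. It starts at $w$ and stays nonnegative. By Lemma 2.2, it remains to check step (10).

Average over the coin. For a false null, $\Delta-\alpha R$ becomes $-S(1-B)_+\le0$. For a true null, $\Delta+(1-\alpha)R$ becomes

$$S\left[\frac1\alpha(B-1)_+-(1-B)_+\right].$$

This is nonincreasing in $p$, and its integral is nonpositive by (9). Its conditional expectation is therefore nonpositive under Assumption 2.1.

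The remaining claims follow from Lemma 6.3 with $T=0$ and the law of large numbers. ∎

The proof of the next theorem supplies bets with $J(B)>0$. The full oracle rate $G(a^*)$ can therefore be approached with probability one.

### 4.2 Optimizing the Recovery Time

Consider streams whose first $T$ tests are arbitrary and whose later tests form an independent copy of the reference stream. The *recovery time* $\tau(T)$ of a procedure is the supremum, over these streams, of

$$E\min\{n\ge1:R_{T+n}=1\}.$$

By continuity, there is a $b\in(0,1]$ for which the clipped function

$$\tilde g=\min\{\max(g,b),\ b/\alpha\}$$

is a density. Put $I=\int g\log(g/\tilde g)$. Our assumptions give $0<I<\infty$.

**Theorem 4.3.** (a) Over all valid procedures,

$$\inf\ \limsup_{T\to\infty}\frac{\tau(T)}{\log T}=\frac1I,$$

and Fractional Alpha Investing approaches the infimum.

(b) Let $C_0=w/(\nu(1-\alpha))$. For every $N\ge1$, every valid deterministic procedure satisfies

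$$\max_{N\le T<2N}\tau(T)\ge\frac1{4\,G(C_0/N)}.$$

For one-sided z-tests with a fixed effect size, $G(a)=a^{1-o(1)}$ as $a\to0$, so the bound in (b) is $N^{1-o(1)}$.

The proof uses growth-optimal betting [11] and its duality with information projections [7]. Clipping of this kind goes back to Huber [9]. The deposits play the role of a prior on a change point [13], and the lower bound in (a) follows Lai's argument for change detection [12].

*Proof.* (a) For the upper bound, let $B^*=g/\tilde g$. It is nonincreasing and bounded away from zero. Clipping removes as much mass as it adds, so

$$\int(B^*-1)_+=\frac\alpha b\int(g-b/\alpha)_+=\frac\alpha b\int(b-g)_+=\alpha\int(1-B^*)_+.$$

Hence $B_n=\min(B^*,n)$ is a bet for $n\ge2$, and $J(B_n)\uparrow I$ by monotone convergence.

By Lemma 6.3, the expected number of betting steps after time $T$ is at most $(1+o(1))\log T/J(B_n)$. The expected number of ordinary steps until one of them rejects is $1/G(a)$. Letting $n\to\infty$ proves the upper bound.

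For the lower bound, fix $\varepsilon\in(0,1)$. Let $Q$ have independent p-values with density $q=(1-\varepsilon)\tilde g+\varepsilon$ and a proportion $b'=(1-\varepsilon)b+\varepsilon$ of true nulls. This is possible because $q\ge b'$.

Since $b'-\alpha q\ge\varepsilon(1-\alpha)$, we have $D_j\ge\varepsilon(1-\alpha)\alpha_j$. Since also $q\le1/\alpha$, validity gives

$$\sum_jQ(R_j=1)\le C:=\frac w{\varepsilon\alpha(1-\alpha)}.$$

Put $I_\varepsilon=\int g\log(g/q)\le I-\log(1-\varepsilon)$ and $n=\lfloor\log N/(I_\varepsilon+2\varepsilon)\rfloor$. Let $A_T$ be the event of a rejection among tests $T+1,\dots,T+n$. Some $T\in[N,2N)$ has $Q(A_T)\le Cn/N$.

Let $P_T$ follow $Q$ for $T$ tests and the reference stream afterwards. Then

$$P_T(A_T)\le e^{n(I_\varepsilon+\varepsilon)}\frac{Cn}N+P\left(\sum_{i\le n}\log\frac{g(p_i)}{q(p_i)}>n(I_\varepsilon+\varepsilon)\right).$$

Both terms vanish as $N\to\infty$, the second by the law of large numbers. Hence $\limsup\tau(T)/\log T\ge1/(I_\varepsilon+2\varepsilon)$. Let $\varepsilon\to0$.

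(b) Let $Q$ be the stream (8) with $s=0$, which is defined even when $g$ is unbounded. It has $D_j\ge\nu(1-\alpha)\alpha_j$, so $\sum_jE_Q\alpha_j\le C_0$.

Define $P_T$ from this $Q$ as in (a). Outside the rejection region, $g\le q/Z$. So the $P_T$-probability that the first rejection after $T$ occurs at test $T+i$ is at most $E_QG(\alpha_{T+i})$. By concavity, the average of this bound over $T\in[N,2N)$ is at most $G(C_0/N)$.

Take $n=\lfloor1/(2G(C_0/N))\rfloor$ and sum over $i\le n$. For some $T\in[N,2N)$, the wait exceeds $n$ with probability at least $1/2$. Therefore $\tau(T)\ge(n+1)/2$. ∎

## 5 Conclusions

For bounded likelihood ratios, alpha-death is forced by mFDR control in both classes of Section 3, and its least probability has a closed description. The optimal rules use the freedom to trade level against reward that was introduced in [1]. In the middle regime of Theorem 3.4, the one-step ERO criterion is also optimal over an infinite horizon. Paying rewards on randomized rejections removes alpha-death, and only finitely many decisions then depend on a coin.

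The results have limits. The infima in Section 3 are approached by starting with very small levels, so they say nothing about short streams. The lower bounds for deterministic procedures use streams that react to past p-values. We have not determined the value in Theorem 3.4 when Assumption 3.3 fails, nor the corresponding values for FDR in place of mFDR.

## 6 Appendix: Technical Results and Proofs

*Proof of Proposition 3.1.* If $\kappa\le\kappa_0$, then $c(x)\ge\bar\psi(\kappa-x)$, while $d(x,\kappa)=O((\kappa-x)^2)$. Letting $x\uparrow\kappa$ gives $\theta=0$.

Now let $\kappa>\kappa_0$. For real $s$, the function $d(x,\kappa)+sx$ has minimum $\kappa(1-e^{-s})$, attained only at $x=\kappa e^{-s}$. Suppose $\psi\le\bar\psi$ and $\theta_\psi>0$, and take $s=s_\psi:=\theta_\psi\psi$. By (4), for $x\ge1$,

$$d(x,\kappa)\ge\theta_\psi\left(1-\alpha-\psi(x-1)\right)\ge\theta_\psi\,c(x).\tag{11}$$

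The first inequality is tight exactly at $x=\kappa e^{-s_\psi}$. It follows that $\theta_\psi\le\theta(\kappa,\bar\psi)$.

Equation (4) can be written as

$$\frac{1-e^{-s_\psi}}{s_\psi}=\frac1\kappa\left(1+\frac{1-\alpha}\psi\right),$$

so $s_\psi$ is strictly increasing in $\psi$. Substitution shows that $s_\psi=\log\kappa$ at $\psi_1=(1-\alpha)\log\kappa/(\kappa-1-\log\kappa)$.

If $\psi_1\le\bar\psi$, both inequalities in (11) are tight at $\psi=\psi_1$ and $x^*=1$. Otherwise both are tight at $\psi=\bar\psi$ and $x^*=\kappa e^{-s_{\bar\psi}}\in(1,\kappa)$. In that case $d(x^*,\kappa)>0$ forces $c(x^*)>0$, so $x^*<\kappa_0$. Thus $\theta_{\psi^*}=\theta(\kappa,\bar\psi)$ in both cases.

Any maximizer makes (11) tight at $x^*$. This determines $s_\psi$, and hence $\psi$. Finally, $\bar\psi\le\psi_1$ rearranges to $(\kappa-1)/\log\kappa\le\kappa_0$. ∎

**Lemma 6.1.** Let $t>0$. Suppose that for all small $a$ there is a step of type (2) or (3) whose increment $X_a$ satisfies $X_a\ge-Ca$ and $Ee^{-tX_a}<1$. Suppose another such step, at level $a'>0$, has increment $X$ with $EX>0$. Then for every $\varepsilon>0$ there is a valid deterministic procedure built from these steps which, with probability at least $1-e^{-tw}-\varepsilon$, performs all but finitely many tests at level $a'$.

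*Proof.* Repeat the first step while $Ca\le W<M$. If $W$ falls below $Ca$, use level zero forever. If $W$ reaches $M$, repeat the second step as long as $W\ge\sup|X|$, and use level zero once this fails. Lemma 2.2 gives validity.

Jensen's inequality gives $EX_a>0$, so the first stage ends almost surely. During that stage $e^{-tW}$ is a supermartingale. The stage therefore ends below $Ca$ with probability at most $e^{-t(w-Ca)}$.

A random walk with increments $X$ has an almost surely finite minimum. So the probability that the second stage ever stops tends to zero as $M\to\infty$. Take $a$ small and $M$ large. ∎

**Lemma 6.2.** Assumption 3.3 holds if $\rho'$ is log-convex on $[0,1/2]$, $K\ge4$, and $\pi\le\frac12-\frac1{K-1}$. For a one-sided t-test with $n\ge3$ observations and a fixed positive effect size, $\rho'$ is bounded, decreasing, and log-convex on $[0,1/2]$.

*Proof.* Put $k=K-1$, so that $k\ge3$ and $k(1-2\pi)\ge2$. The assumption is equivalent to

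$$(\rho(a)-a)(1+\pi ka)\le ka(1-a).\tag{12}$$

If $(1-\pi)ka\ge1$, this follows from $\rho\le1$. We may thus assume $(1-\pi)ka<1$, which implies $a<1/2$.

The function $\log\rho'(y)-\log K+ky$ is convex on $[0,1/2]$ and vanishes at zero. Hence $\rho(y)-K(1-e^{-ky})/k$ is first nonincreasing and then nondecreasing on that interval. It is zero at $y=0$. It is nonpositive at $y=1/2$, because $(k+1)e^{-k/2}\le1$. Therefore

$$\rho(a)\le\frac{K(1-e^{-ka})}k\le\frac{Ka}{1+ka/2},\qquad\text{so}\qquad\rho(a)-a\le\frac{ka(1-a/2)}{1+ka/2}.$$

Inequality (12) now follows from

$$(1-a)(1+ka/2)-(1-a/2)(1+\pi ka)=\frac a2\left[k(1-2\pi)-1-(1-\pi)ka\right]\ge0.$$

The t-statistic is an increasing function of the cosine $v$ of the angle between the data vector and $(1,\dots,1)$. Under the null, $v$ has density proportional to $(1-v^2)^{(n-3)/2}$. This is nonincreasing on $[0,1]$, so the upper quantile $v(a)$ is convex on $[0,1/2]$.

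With noncentrality $\mu>0$, polar coordinates give the likelihood ratio of $v$ as $L(v)=e^{-\mu^2/2}Ee^{\mu v\chi_n}$. It is bounded, increasing and log-convex on $[-1,1]$. Since $\rho'(a)=L(v(a))$, the claims follow, with $K=L(1)$. ∎

**Lemma 6.3.** Assume the conditions of Theorem 4.2, and suppose the tests after time $T$ form an independent copy of the reference stream. Then

$$E\,\#\{j>T:U_j<u\}\le\frac{\log(1/\delta_{T+1})}{J(B)}+C,$$

where $C$ depends neither on $T$ nor on the first $T$ tests.

*Proof.* Write $s=s_B$. Let $\Phi(y)=\log(y/s)$ for $y\le s$, and $\Phi(y)=y/s-1$ for $y\ge s$. This function is increasing and concave, and $\Phi(y)\ge\log(y/s)$ everywhere. Deposits can only increase $\Phi(U)$.

A betting step changes $\Phi(U)$ by at least $\log B(p)$. There are three cases.

* If $U\le s$, the new capital is $UB$, and $\Phi(UB)\ge\Phi(U)+\log B$.
* If $U>s$ and $B\ge1$, the change is $B-1\ge\log B$.
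* If $U>s$ and $B<1$, concavity bounds the decrease by $\Phi(s)-\Phi(sB)=-\log B$.

An ordinary step starts at $U\ge u$ and ends at or above $s$. It therefore changes $\Phi(U)$ by $\Delta/s$, which has mean $(\alpha G(a)-g_\lambda a)/s>0$.

We have $U_{T+1}\ge\delta_{T+1}$. If $U_{T+1}<u$, the capital reaches $u$ no later than the random walk $\sum_{j>T}\log B(p_j)$ reaches $\Phi(u)-\Phi(\delta_{T+1})$. That walk has bounded increments with mean $J(B)$. By Wald's identity, the expected time is at most $\log(1/\delta_{T+1})/J(B)+O(1)$.

From then on, each change of $\Phi(U)$ is at least a bounded random variable whose conditional mean, given the earlier p-values, exceeds a fixed positive constant. By the Azuma–Hoeffding inequality, the probability that the capital is below $u$ after $n$ further steps is at most $e^{-\beta n}$, for a fixed $\beta>0$. Summing over $n$ completes the proof. ∎

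## References

[1] E. Aharoni and S. Rosset. Generalized α-investing: definitions, optimality results and application to public databases. *J. R. Statist. Soc. B*, 76:771–794, 2014.

[2] S. Asmussen and H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific, 2010.

[3] A. Bernardo and O. Ledoit. Gain, loss, and asset pricing. *J. Political Economy*, 108:144–172, 2000.

[4] Z. Chi. On the performance of FDR control: constraints and a partial solution. *Ann. Statist.*, 35:1409–1431, 2007.

[5] T. Cook, H. V. Dubey, J. A. Lee, G. Zhu, T. Zhao and P. Flaherty. Cost-aware generalized α-investing for multiple hypothesis testing. arXiv:2210.17514.

[6] D. Foster and R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *J. R. Statist. Soc. B*, 70:429–444, 2008.

[7] P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Statist. Soc. B*, 86:1091–1128, 2024.

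[8] Q. Hao, K. Zhou, F. Kong and H. Wei. A regret perspective on online multiple testing. arXiv:2605.13916, 2026.

[9] P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 36:1753–1758, 1965.

[10] A. Javanmard and A. Montanari. Online rules for control of false discovery rate and false discovery exceedance. *Ann. Statist.*, 46:526–554, 2018.

[11] J. L. Kelly. A new interpretation of information rate. *Bell System Tech. J.*, 35:917–926, 1956.

[12] T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 44:2917–2929, 1998.

[13] A. N. Shiryaev. On optimum methods in quickest detection problems. *Theory Probab. Appl.*, 8:22–46, 1963.

[14] A. Ramdas, F. Yang, M. Wainwright and M. Jordan. Online control of the false discovery rate with decaying memory. *NeurIPS*, 2017.

[15] A. Ramdas, T. Zrnic, M. Wainwright and M. Jordan. SAFFRON: an adaptive algorithm for online control of the false discovery rate. *ICML*, 2018.

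[16] J. Tian and A. Ramdas. ADDIS: an adaptive discarding algorithm for online FDR control with conservative nulls. *NeurIPS*, 2019.

[17] A. Wald. *Sequential Analysis*. Wiley, 1947.
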